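# Least-Surprise Persuasion and the Age of a Belief in Large Markov Predictor-Corrector Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goehle and Griffin model persuasion as the control of a belief that follows a predictor-corrector dynamic, and they charge the persuader the Fisher-Rao action of the corrector. We study this problem when the belief concerns $n$ finite-valued variables and the predictor is a Markov process with bounded local rates. With unrestricted evidence, every Markov random field of bounded degree and bounded interactions can be reached exactly, from any strictly positive prior, at a cost bounded independently of $n$. For translation-invariant finite-range predictors on a lattice, we determine the least cost in the thermodynamic limit for every translation-invariant prior and target. The answer is expressed through the *age* of a belief, the longest time for which the predictor could have run to produce it. An ergodic target of age $a$ that is singular to the agent's own forecast costs exactly $\pi^2/(2\min\{a,T\})$ over a horizon $T$. Finally, consider independent identical variables with positive rates, a positive i.i.d. prior, and a positive i.i.d. target different from the forecast. If the evidence is confined to a fixed graph of the persuader's choice, the cost diverges when the permitted degree is $o(\log n)$. It tends to the unrestricted optimum when the permitted degree grows faster than $\log n$.

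## I. Introduction

Mathematical accounts of persuasion differ in what they take to constrain the persuader. In the model of Kamenica and Gentzkow [1], posteriors must average to the prior. Work on misinformation points to another constraint: people accept what fits their existing picture of the world [2]. Goehle and Griffin [3] turned this into a control problem. A belief moves under a predictor, which is free, and a corrector, which is charged its Fisher-Rao action. They analyzed a scalar Kalman-Bucy filter, a one-parameter reduction of a Boltzmann classifier, and a fusion model in which the actions of independent components add. Related control problems appear in [4], and steering by small steps without a predictor is studied in [5]. These examples leave open which beliefs can be installed cheaply in an agent who tracks many things at once, and how.

The closest results come from thermodynamics, where the Fisher-Rao action measures dissipation [6]. Rolandi, Abiuso and Perarnau-Llobet [7] observed that the bounded diameter of the probability simplex makes the least dissipation of a fully controlled many-body system bounded in its size. They also constructed protocols with restricted interactions. In our terms, theirs is the problem without a predictor. With a predictor, a short path need not be cheap, since merely holding a belief about $n$ variables in place can cost order $n$ per unit time. The action with a Markov predictor is also familiar as the sample-path rate function of the Fleming-Viot process [8], and the ability of reweighting to move mass between distant modes is exploited in sampling [9].

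We prove the following.

1. For a predictor with bounded local rates, every Markov random field of bounded degree and bounded interactions can be run backward for a time independent of $n$. With unrestricted evidence it can therefore be installed from any positive prior at a cost bounded independently of $n$ (Theorem 1).

2. For translation-invariant finite-range predictors, we find the least cost in the thermodynamic limit between any two translation-invariant beliefs (Theorem 2). It depends only on the ages of the target's ergodic components and on one overlap.

3. In that limit, we identify all optimal paths to an ergodic target of positive age that is singular to the agent's forecast (Theorem 3). The persuader plants a rival hypothesis, lets the predictor develop it, and changes only its weight.

4. For independent identical variables with positive rates and positive i.i.d. endpoints, we show that $\log n$ is the threshold scale for the number of variables that cheap evidence must link (Theorem 4). The lower bound holds for evidence of any strength.

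Section II recalls the geometry we need and Section III sets up the model. Sections IV, V and VI treat Markov random fields, the thermodynamic limit and restricted evidence. Section VII concludes. The Appendix lists standard facts about particle systems.

## II. Mathematical Preliminaries

A *belief* is a probability measure, written as a row vector when the sample space is finite. We write $p(f)$ for expectation, and $p>0$ when every entry is positive. The squared Fisher-Rao norm of a tangent vector $\chi$ at $p>0$ is $\sum_x\chi(x)^2/p(x)$. The map $p\mapsto2\sqrt p$ is an isometry into a sphere, so the Fisher-Rao distance is

$$
d(p,q)=2\arccos B(p,q),\qquad B(p,q)=\int\sqrt{dp\,dq}.
$$

We use these formulas on general sample spaces too. The distance dominates $\sup_E|p(E)-q(E)|$, and equals $\pi$ exactly when $p\perp q$.

For a Markov matrix $P$, the Cauchy-Schwarz inequality gives the classical monotonicity property

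$$
\sum_y\frac{(\chi P)(y)^2}{(pP)(y)}\le\sum_x\frac{\chi(x)^2}{p(x)}. \tag{1}
$$

In particular, Markov matrices do not increase $d$.

Let $S$ be a finite alphabet, and let $\Lambda_N\uparrow\mathbb Z^k$ be cubes of side $N$. Beliefs $p^N$ on $S^{\Lambda_N}$ *converge* to a belief $p$ on $S^{\mathbb Z^k}$ if $p^N(f)\to p(f)$ for every *local* $f$, meaning one that depends on finitely many variables. Every sequence has a convergent subsequence. By martingale convergence, $B(p,q)$ is the infimum of the corresponding quantities for finite marginals. Hence

$$
p^N\to p,\quad q^N\to q\quad\Longrightarrow\quad d(p,q)\le\liminf_N d(p^N,q^N). \tag{2}
$$

We also use a counting bound [10, Lemma 2.1]. In a graph of maximum degree at most $\Delta$, a given vertex lies in at most $(e\Delta)^{m-1}$ connected vertex sets of size $m$.

## III. General Model

Let $V$ be a set of $n$ variables and let $\Omega=S^V$. The agent believes that the world is a Markov chain on $\Omega$ with generator $L$ and semigroup $P_t=e^{tL}$. The persuader supplies *evidence*, a bounded measurable log-likelihood rate $h_t(x)$ on $[0,T]\times\Omega$. No bound uniform in $n$ is imposed. Bayes' rule gives

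$$
\dot p_t=\underbrace{p_tL}_{\text{predictor}}+\underbrace{\big(h_t-p_t(h_t)\big)p_t}_{\text{corrector }\chi_t},\qquad p_0=p>0. \tag{3}
$$

Equivalently, let $\mathbb P$ be the law of the chain $X$ started from $p$. By the Feynman-Kac formula, $p_t$ is the law of $X_t$ under

$$
d\mathbb P_t\propto\exp\Big(\int_0^th_u(X_u)\,du\Big)\,d\mathbb P. \tag{4}
$$

The corrector action is

$$
A_\chi=\frac12\int_0^Tv_t\,dt,\qquad v_t=\sum_x\frac{\chi_t(x)^2}{p_t(x)}=\operatorname{Var}_{p_t}(h_t).
$$

Let $J_T(p,q)$ be its infimum subject to $p_T=q$. This is the Boltzmann corrector problem of [3], with one class for each $x\in\Omega$. The logits have predictor $(pL)/p$ and control $h$. Every Lipschitz path of positive beliefs is admissible, with $h_t=(\dot p_t-p_tL)/p_t$.

Our first lemma is a speed limit of a standard kind (compare [11]), applied to the agent's forecast.

**Lemma 1.** *For $0\le s\le t\le t'$ with $t\le T$,*

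$$
d(p_sP_{t'-s},\,p_tP_{t'-t})\le\int_s^t\sqrt{v_u}\,du .
$$

*Proof.* The path $u\mapsto p_uP_{t'-u}$ has velocity $\chi_uP_{t'-u}$. By (1), its speed is at most $\sqrt{v_u}$. ∎

The second lemma supplies controls. It is stated in terms of the remaining time $\tau=T-t$.

**Lemma 2.** *Let $\rho_1,\dots,\rho_m>0$ be beliefs and let $\tau_j\in(0,T]$. Let $\psi:[0,T]\to\mathbb R^m$ be a Lipschitz path of unit vectors with $\psi_\tau(j)=0$ for $\tau>\tau_j$. Then*

$$
p_{T-\tau}=\sum_{j:\,\tau_j\ge\tau}\psi_\tau(j)^2\,\rho_jP_{\tau_j-\tau}
$$

*is admissible, and $v_{T-\tau}\le4|\dot\psi_\tau|^2$ almost everywhere.*

*Proof.* The path is Lipschitz and positive. Each $\nu_j=\rho_jP_{\tau_j-\tau}$ follows the predictor, so $\chi=-2\sum_j\psi(j)\dot\psi(j)\nu_j$. Cauchy-Schwarz gives $\chi(x)^2/p(x)\le4\sum_j\dot\psi(j)^2\nu_j(x)$. Sum over $x$. ∎

Define the **age** of a belief by

$$
a(q)=\sup\{\tau\ge0:\ q=\rho P_\tau\text{ for some belief }\rho\}.
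$$

Suppose $q=\rho P_\tau$ with $\rho>0$ and $0<\tau\le T$. The persuader can wait until $t_0=T-\tau$ and then follow

$$
p_t=\cos^2\vartheta_t\;pP_t+\sin^2\vartheta_t\;\rho P_{t-t_0},\qquad\vartheta_t=\frac{\pi(t-t_0)}{2\tau}. \tag{5}
$$

Lemma 2 gives $v_t\le\pi^2/\tau^2$ on $[t_0,T]$, and so

$$
J_T(p,q)\le\frac{\pi^2}{2\tau}. \tag{6}
$$

## IV. Persuasion in a Markov Random Field

The bound (6) requires all $|S|^n$ entries of $qe^{-\tau L}$ to be positive. Since $L$ typically has norm of order $n$, a direct perturbation argument only allows $\tau$ of order $1/n$. Locality allows $\tau$ of order one.

Write $x^{i,s}$ for $x$ with variable $i$ set to $s$. Suppose the chain changes one variable at a time, jumping from $x$ to $x^{i,s}$ at rate $c_i(x,s)$.

**Theorem 1.** *Suppose there are sets $V_i\ni i$, each meeting at most $\Delta$ of the sets $V_j$ (itself included), and constants $\bar c,K>0$, such that:*

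- *$c_i(x,s)$ depends only on $s$ and $x|_{V_i}$, and is at most $\bar c$;*
- *$q>0$, and $q(x^{i,s})/q(x)$ depends only on $s$ and $x|_{V_i}$, and is at most $K$.*

*Put*

$$
a_0=\frac{1}{|S|\,\bar c\,(1+K)}\log\Big(1+\frac1{2e^2\Delta}\Big).
$$

*Then $qe^{-\tau L}$ is a positive belief for $0\le\tau\le a_0$. Consequently, for every $n$ and every prior $p>0$,*

$$
J_T(p,q)\le\frac{\pi^2}{2\min\{a_0,T\}}.
$$

No high-temperature assumption is made. The proof uses Dobrushin's inductive method for polymer expansions [12]. Similar expansions give the short-time preservation of the Gibbs property [13] and the short-time nonvanishing of Loschmidt echoes [14].

*Proof.* Define operators on functions by

$$
(M_if)(y)=\sum_{s\ne y_i}\Big[\frac{q(y^{i,s})}{q(y)}\,c_i(y^{i,s},y_i)\,f(y^{i,s})-c_i(y,s)f(y)\Big].
$$

Then $(qf)L=q\sum_iM_if$. The operator $M_i$ acts only on the tensor factors in $V_i$, and its norm on $\ell^\infty(\Omega)$ is at most $\kappa=|S|\bar c(1+K)$.

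Fix $y\in\Omega$ and $\tau\le a_0$. For $W\subseteq V$ put

$$
Z_W=\Big(e^{-\tau\sum_{i\in W}M_i}\,1\Big)(y).
$$

We have $(qe^{-\tau L})(y)=q(y)Z_V$, and $qe^{-\tau L}$ has total mass one. It therefore suffices to show that $Z_V>0$.

Expand the exponential into words in the $M_i$. Let $\omega(U)$ collect the words whose set of indices is exactly $U$. Then

$$
Z_W=\sum_{U\subseteq W}\omega(U),\qquad|\omega(U)|\le(e^{\kappa\tau}-1)^{|U|}\le(2e^2\Delta)^{-|U|}.
$$

Call $i$ and $j$ adjacent if $V_i$ meets $V_j$. If no element of $U$ is adjacent to an element of $U'$, the corresponding operators act on different tensor factors, so $Z_{U\cup U'}=Z_UZ_{U'}$. By Möbius inversion, $\omega(U\cup U')=\omega(U)\omega(U')$ as well.

Let $\bar U$ consist of $U$ and its neighbors, so that $|\bar U|\le\Delta|U|$. Splitting off the connected component of a given $i\in W$ yields

$$
Z_W=Z_{W\setminus i}+\sum_{\substack{i\in U\subseteq W\\U\text{ connected}}}\omega(U)\,Z_{W\setminus\bar U}.
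$$

We prove by induction on $|W|$, starting from $Z_\emptyset=1$, that $Z_W\ge e^{-1/\Delta}Z_{W\setminus i}>0$ for all $i\in W$. Removing elements one at a time, the induction hypothesis gives $0<Z_{W\setminus\bar U}\le e^{|U|}Z_{W\setminus i}$. Hence

$$
\frac{Z_W}{Z_{W\setminus i}}\ge1-\sum_{m\ge1}(e\Delta)^{m-1}\frac{e^m}{(2e^2\Delta)^m}=1-\frac1{e\Delta}\ge e^{-1/\Delta}.
$$

Thus $Z_V>0$. The bound on $J_T$ follows from (6). ∎

## V. Persuasion in the Thermodynamic Limit

Fix translation-invariant, finite-range rates $c_i(x,s)$ on $S^{\mathbb Z^k}$. In this section $P_t$ is the infinite-volume semigroup, and age refers to it. The agent's predictor $P^N_t$ has the same rates on $\Lambda_N$, with periodic boundary conditions. A belief is *homogeneous* if it is translation invariant, and *ergodic* refers to translations. Facts (F1)–(F4) are stated in the Appendix.

By (F1) and compactness, $\{q:a(q)\ge\tau\}$ is the range of $P_\tau$, a compact convex set. In particular, $a$ is measurable. With $\theta_i$ denoting translation, let

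$$
R_N(x)=\frac1{|\Lambda_N|}\sum_{i\in\Lambda_N}\delta_{\theta_ix},\qquad R(x)=\lim_NR_N(x),\qquad\alpha(x)=\min\{a(R(x)),T\}.
$$

Where the limit does not exist, set $\alpha(x)=T$. The next lemma shows that one sample of an infinite world bounds how long the predictor can have been running.

**Lemma 3.** *Let $X$ be the infinite system started from any belief $\rho$, and let $\tau\le T$. Then $\alpha(X_\tau)\ge\tau$ almost surely. If $\rho$ is homogeneous, then $R(X_\tau)=R(X_0)P_\tau$ almost surely.*

*Proof.* Let $f$ be the indicator of a cylinder set. Given $X_0$, the variable $R_N(X_\tau)(f)$ has mean $R_N(X_0)(P_\tau f)$. By (F3), its conditional variance tends to zero uniformly in $X_0$. There are countably many such $f$. So along a deterministic subsequence, $R_N(X_\tau)-R_N(X_0)P_\tau\to0$ weakly, almost surely.

If $R(X_\tau)$ exists, take a limit point $\rho'$ of $R_N(X_0)$ along this subsequence. Then $R(X_\tau)=\rho'P_\tau$, which has age at least $\tau$. If $\rho$ is homogeneous, both limits exist by (F4), and $\rho'=R(X_0)$. ∎

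Let $p$ and $q$ be homogeneous, and let $r=pP_T$ be the agent's own forecast. Write $B=B(q,r)$. Lemma 3 gives $r(\alpha=T)=1$, so $B^2\le q(\alpha=T)$. Therefore

$$
\lambda=(\text{law of }\alpha\text{ under }q)-B^2\delta_T
$$

is a nonnegative measure on $[0,T]$ of mass at most one. For any such measure define

$$
\Phi(\lambda)=\sup_g\left\{\int\frac{2\,\lambda(d\tau)}{G(\tau)}-\frac12\int_0^T\dot g^2\,d\tau\right\},\qquad G(\tau)=\int_0^\tau e^{-g(u)}\,du. \tag{7}
$$

The supremum is over Lipschitz functions $g:[0,T]\to\mathbb R$ with $g(0)=0$, and $1/0=\infty$.

**Theorem 2.** *Let $p$ and $q$ be homogeneous, and let $p^N\to p$ be positive priors.*

1. *Every sequence of controls with $p^N_T\to q$ satisfies $\liminf A^N_\chi\ge\Phi(\lambda)$.*
2. *If $\Phi(\lambda)<\infty$, some sequence of controls has $p^N_T\to q$ and $A^N_\chi\to\Phi(\lambda)$.*
3. *We have*
$$
2\int\frac{\lambda(d\tau)}\tau\le\Phi(\lambda)\le\frac{\pi^2}2\int\frac{\lambda(d\tau)}\tau .
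$$
4. *If $q$ is ergodic and $q\perp pP_T$, then*
$$
\Phi(\lambda)=\frac{\pi^2}{2\min\{a(q),T\}}.
$$

If $p$ is ergodic, then so is $pP_T$, by Lemma 3. The condition $q\perp pP_T$ in part 4 then just says $q\ne pP_T$.

### A. Reduced Control Problem

The proof replaces the predictor by deadlines. In the remaining time $\tau$, the square root of the forecast moves on a sphere, and each coordinate must vanish once $\tau$ exceeds its age. We solve this problem first.

**Lemma 4.** *Let $\mathfrak m$ be a finite measure and let $\beta$ be a measurable function with values in $(0,T]$. Let $\psi$ be a Lipschitz path of unit vectors in a finite-dimensional subspace of $L^2(\mathfrak m)$, with $\psi_\tau(x)=0$ for $\tau>\beta(x)$. Put $b=\langle\psi_0,\psi_T\rangle$ and*

$$
\lambda'=(\text{law of }\beta\text{ under }\psi_0^2\,\mathfrak m)-b^2\delta_T .
$$

*Then*

$$
2\int_0^T\|\dot\psi_\tau\|^2\,d\tau\ge\Phi(\lambda'). \tag{8}
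$$

*Suppose further that $\mathfrak m$ is counting measure on a finite set. Prescribe nonnegative unit vectors $\psi_0,\psi_T$ with $b>0$ and with $\psi_T$ supported on $\{\beta=T\}$. Then some such path between them attains equality.*

*Proof.* Fix $g$, and put $\varphi=e^{-g/2}\psi$ and $c=e^{-g(T)/2}$. Since $\langle\psi,\dot\psi\rangle=0$,

$$
e^g\|\dot\varphi\|^2=\|\dot\psi\|^2+\tfrac14\dot g^2 .
$$

For almost every $x$ we have $\varphi_{\beta(x)}(x)=c\psi_T(x)$, both sides being zero if $\beta(x)<T$. Cauchy-Schwarz gives

$$
\int_0^{\beta(x)}e^g\dot\varphi(x)^2\,d\tau\ge\frac{(\psi_0(x)-c\psi_T(x))^2}{G(\beta(x))}. \tag{9}
$$

Integrate over $x$, using that $\psi_T$ is supported on $\{\beta=T\}$:

$$
\int_0^T\big(\|\dot\psi\|^2+\tfrac14\dot g^2\big)\,d\tau\ge\int\frac{\lambda'(d\tau)}{G(\tau)}+\frac{(c-b)^2}{G(T)}. \tag{10}
$$

This proves (8).

In the finite case, minimize $\int\|\dot\psi\|^2$ over $H^1$ paths obeying the constraints. Such paths exist, since one may move to $\psi_T$ before time $\min\beta$ and stay there. A minimizer exists by weak compactness. Taking absolute values of its coordinates, we may assume it is nonnegative.

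Perturb coordinate $x$ inside $(0,\beta(x))$ and renormalize. The first variation gives

$$
\ddot\psi(x)=-\|\dot\psi\|^2\psi(x)\quad\text{on }(0,\beta(x)). \tag{11}
$$

The coefficient is integrable. Each coordinate is therefore $C^1$ up to its deadline, and $\psi$ is Lipschitz.

The function $s_\tau=\langle\psi_\tau,\psi_T\rangle$ solves the linear equation (11) on all of $(0,T)$. It is nonnegative, with $s_0=b$ and $s_T=1$. An interior zero would be a double zero and would force $s\equiv0$, so $s>0$.

Take $g=2\log(s/b)$. Then $c=b$, and

$$
e^g\dot\varphi(x)=\big(s\dot\psi(x)-\dot s\psi(x)\big)/b .
$$

This Wronskian is constant on $(0,\beta(x))$. Thus (9) and (10) are equalities, and so is (8). ∎

Apply the lemma to two coordinates with deadlines $T$ and $\tau$, and endpoints $\psi_0=(\sqrt{1-w},\sqrt w)$ and $\psi_T=(1,0)$. The minimizer turns through the angle $\arcsin\sqrt w$ at constant speed in time $\tau$. Hence $\Phi(w\delta_\tau)=2\arcsin^2(\sqrt w)/\tau$ for $w<1$. Letting $w\uparrow1$ in (7) gives

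$$
\Phi(\delta_\tau)=\frac{\pi^2}{2\tau}. \tag{12}
$$

This proves part 4 of Theorem 2, where $R=q$ almost surely under $q$ and $B=0$.

The lower bound in part 3 is the choice $g=0$. For the upper bound, recall that $\lambda$ has mass at most one. The expression in (7) is therefore at most $\int\Phi(\delta_\tau)\,\lambda(d\tau)$.

### B. Corrector Control Problem

*Proof of part 1 of Theorem 2.* Fix $m$ and let $\tau_l=lT/m$ for $0\le l\le m$. Pass to a subsequence along which $A^N_\chi$ tends to its lower limit and each $p^N_{T-\tau_l}$ converges. By (F2), the forecasts $p^N_{T-\tau_l}P^N_{\tau_l}$ converge to beliefs $F_l$ in the range of $P_{\tau_l}$, with $F_0=q$ and $F_m=r$. Lemma 1, Cauchy-Schwarz and (2) give

$$
\liminf A^N_\chi\ge\frac m{2T}\sum_{l=1}^md(F_{l-1},F_l)^2. \tag{13}
$$

Let $\mathfrak m=\sum_lF_l$ and $\psi_{\tau_l}=\sqrt{dF_l/d\mathfrak m}$. Join consecutive points by great-circle arcs at constant speed. The right side of (13) is then $2\int\|\dot\psi\|^2$.

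Let $\beta(x)$ be the first grid point strictly greater than $\alpha(x)$, or $T$ if $\alpha(x)=T$. By Lemma 3, $F_l(\alpha<\tau_l)=0$. Each arc lies in the span of its endpoints, so $\psi_\tau(x)=0$ for $\tau>\beta(x)$. Lemma 4 now gives, for every $g$,

$$
\liminf A^N_\chi\ge\int\frac{2\,dq}{G(\beta)}-\frac{2B^2}{G(T)}-\frac12\int_0^T\dot g^2\,d\tau .
$$

As $m\to\infty$, $\beta\to\alpha$ pointwise. Apply Fatou's lemma and take the supremum over $g$. ∎

*Proof of part 2.* Finiteness of $\Phi(\lambda)$ implies $q(\alpha=0)=0$. Fix $\eta\in(0,1)$.

*Step 1: finitely many hypotheses.* Write $q=fr+q^\perp$, where $q^\perp$ is carried by an $r$-null set $E^\perp$. By (F4), both $f$ and $E^\perp$ may be taken to depend only on $R$. We choose finitely many disjoint sets $E_j=\{R\in\mathcal E_j\}$ of two kinds.

The sets of the first kind have $r(E_j)>0$ and partition the complement of $E^\perp$ up to an $r$-null set. Choose them so that averaging $f$ over each of them changes it by at most $\eta$ in $L^1(r)$. For these sets put

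$$
\tau_j=T,\qquad\nu_j=r(\,\cdot\mid E_j),\qquad\rho_j=p(\,\cdot\mid RP_T\in\mathcal E_j).
$$

Lemma 3 gives $\nu_j=\rho_jP_T$ and $p=\sum_jr(E_j)\rho_j$.

The sets of the second kind have the form $E^\perp\cap\{\tau_j\le\alpha<(1+\eta)\tau_j\}$, with $\tau_j\in\{T(1+\eta)^{-l}:l\ge0\}$. Keep finitely many of positive $q$-mass, omitting mass at most $\eta$. Put $\nu_j=q(\,\cdot\mid E_j)$. This is a mixture of beliefs of age at least $\tau_j$. The range of $P_{\tau_j}$ is compact and convex, so $\nu_j=\rho_jP_{\tau_j}$ for some belief $\rho_j$.

Write $q_j=q(E_j)$ and $r_j=r(E_j)$. Define

$$
w_j=(1-\eta)q_j+\epsilon r_j,
$$

where $\epsilon\in[\eta,2\eta]$ is chosen so that $\sum_jw_j=1$. Then $q'=\sum_jw_j\nu_j$ is within $O(\eta)$ of $q$ in total variation.

*Step 2: their weights.* Apply Lemma 4 with deadlines $\tau_j$ and endpoints $\psi_0(j)=\sqrt{w_j}$ and $\psi_T(j)=\sqrt{r_j}$. The triangle inequality in $\mathbb R^2$, together with $\sum_j\sqrt{q_jr_j}\ge B$, gives

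$$
b^2=\Big(\sum_j\sqrt{(1-\eta)q_jr_j+\epsilon r_j^2}\Big)^2\ge(1-\eta)B^2+\epsilon>0 .
$$

We obtain a path with $2\int|\dot\psi|^2=\Phi(\lambda')$, where

$$
\lambda'\le\sum_jq_j\delta_{\tau_j}-B^2\delta_T .
$$

The measure on the right arises from $\lambda$ by discarding some mass and moving the rest toward zero by a factor of at most $1+\eta$.

Given $g$, put $\tilde g(\tau)=g(\tau/(1+\eta))$. Then $\tilde G(\tau)=(1+\eta)G(\tau/(1+\eta))$, so

$$
\int\frac{d\lambda'}G\le(1+\eta)\int\frac{d\lambda}{\tilde G},\qquad\int_0^T\dot g^2\ge(1+\eta)\int_0^T\dot{\tilde g}^2 .
$$

Hence $\Phi(\lambda')\le(1+\eta)\Phi(\lambda)$.

*Step 3: finite volume.* We need positive beliefs $\rho^N_j\to\rho_j$ with $p^N=\sum_jr_j\rho^N_j$. For sets of the second kind $r_j=0$, and any positive approximation will do.

For sets of the first kind, approximate the partition of unity $(r_j\,d\rho_j/dp)_j$ in $L^1(p)$ by strictly positive local partitions of unity. Multiply $p^N$ by these, letting the approximation improve slowly with $N$. This gives positive measures $\mu^N_j\to r_j\rho_j$ with sum $p^N$. To correct their masses $|\mu^N_j|$, put $\sigma_N=\min_jr_j/|\mu^N_j|$, which tends to one, and set

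$$
r_j\rho^N_j=\sigma_N\mu^N_j+\big(r_j-\sigma_N|\mu^N_j|\big)p^N .
$$

Lemma 2 now gives a path from $p^N$ to $\sum_jw_j\rho^N_jP^N_{\tau_j}$ with action at most $(1+\eta)\Phi(\lambda)$. By (F2), its endpoint converges to $q'$. Let $\eta\to0$ slowly with $N$, and use part 1. ∎

### C. Optimal Paths

For ergodic targets, every optimal strategy has the form (5) in the limit.

**Theorem 3.** *In the setting of Theorem 2, let $q$ be ergodic with $q\perp pP_T$ and $\tau_*=\min\{a(q),T\}>0$. Suppose $p^N_T\to q$ and $A^N_\chi\to\pi^2/(2\tau_*)$. For $t\le T-\tau_*$ we have $p^N_t\to pP_t$. For $t>T-\tau_*$, every limit point of $p^N_t$ has the form*

$$
\cos^2\vartheta_t\;pP_t+\sin^2\vartheta_t\;\rho_t,\qquad\vartheta_t=\frac{\pi(t-T+\tau_*)_+}{2\tau_*},
$$

*where $\rho_t$ is a belief with $\rho_tP_{T-t}=q$.*

*Proof.* Let $\tau\in(\tau_*,T]$, or let $\tau=T$ if $\tau_*=T$. Every limit point of $p^N_{T-\tau}P^N_\tau$ is singular to $q$, by Lemma 3 in the first case and by hypothesis in the second. Lemma 1 and (2) give

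$$
\liminf_N\int_{T-\tau}^T\sqrt{v^N_t}\,dt\ge\pi. \tag{14}
$$

Since the actions are bounded, (14) also holds at $\tau=\tau_*$. Expanding the square then shows that $\sqrt{v^N}\to(\pi/\tau_*)\mathbf 1_{[T-\tau_*,T]}$ in $L^2[0,T]$.

Let $\mu$ be a limit point of $p^N_t$. Lemma 1 and (2) give $d(pP_t,\mu)\le2\vartheta_t$ and $d(\mu P_{T-t},q)\le\pi-2\vartheta_t$.

Write $\mu=\mu_0+\mu_1$ with $\mu_0\ll pP_t$ and $\mu_1\perp pP_t$. Then $\mu_0P_{T-t}\ll pP_T$, so $\mu_0P_{T-t}\perp q$. Therefore

$$
\cos\vartheta_t\le B(pP_t,\mu_0)\le\sqrt{|\mu_0|},\qquad\sin\vartheta_t\le B(\mu_1P_{T-t},q)\le\sqrt{|\mu_1|}.
$$

Since $|\mu_0|+|\mu_1|=1$, all four inequalities are equalities. The equality case of Cauchy-Schwarz gives $\mu_0=\cos^2\vartheta_t\,pP_t$ and $\mu_1P_{T-t}=\sin^2\vartheta_t\,q$. ∎

Goehle and Griffin motivate their action by an observer who rejects information that arrives too quickly. Suppose the observer requires $\sqrt{v_t}\le\kappa$ at all times. By (5) and (14), a target as in Theorem 3 is reachable in the limit if and only if $\kappa\tau_*\ge\pi$.

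### D. Examples

*Gibbs targets.* Let $q$ be a homogeneous Gibbs measure for a bounded, translation-invariant, finite-range interaction. Its marginal on $\Lambda_N$ is a mixture of finite-volume Gibbs laws. These satisfy the hypotheses of Theorem 1 with constants independent of $N$ and of the boundary condition. The marginal thus lies in the range of $P^N_{a_0}$, and (F2) gives $a(q)\ge a_0$. By Lemma 3 and Theorem 2, $q$ has finite cost at every temperature.

*Patient persuaders.* By part 3 of Theorem 2, the cost tends to zero as $T\to\infty$ exactly when almost every ergodic component of $q$ has infinite age. Consider an agent whose predictor is the Glauber dynamics of the zero-field Ising ferromagnet in its coexistence region. The plus and minus phases are ergodic and invariant in time. Moving the agent from one to the other costs $\pi^2/(2T)$.

## VI. A Fusion Model with Limited Linkage

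The evidence that produces (5) generally couples all the variables. We now ask how much coupling is needed.

Suppose the $n$ variables evolve independently, each with the same generator $\ell$ on $S$, whose off-diagonal entries are positive. The prior is $\mu^{\otimes n}$ and the target is $\nu^{\otimes n}$, where $\mu,\nu>0$ and $\nu\ne\mu e^{T\ell}$. Let $\tau_*=\min\{a(\nu),T\}$, where $a(\nu)>0$ is the age under $\ell$.

Evidence has *linkage* $D$ if there is a graph on $V$, fixed in time, with two properties. Its closed neighborhoods $D_i$ have size at most $D$, and each $h_t$ is a sum of functions of its cliques. Let $J(n,D)$ be the infimum of the action over evidence of linkage $D$ that reaches the target exactly.

**Theorem 4.** *Under these assumptions, there is $c>0$, depending only on $\ell,\mu,\nu,T$, such that for all $n,D\ge1$,*

$$
J(n,D)\ge c\,n^{1/(3D)}-1 .
$$

*In particular, $J(n,D_n)\to\infty$ if $D_n/\log n\to0$. If instead $D_n/\log n\to\infty$, then*

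$$
J(n,D_n)\to\frac{\pi^2}{2\tau_*}.
$$

### A. Small Linkage

Strong evidence is cheap when it acts on improbable patterns. We show that the predictor keeps all local patterns sufficiently probable around most variables, which forces the evidence to be weak there.

*Proof of the lower bound.* Take evidence of linkage $D$ that reaches the target with action $A$. Let $\mathbb E_t$ denote expectation under (4).

*Step 1: local actions.* Let $\xi^i_t$ be the conditional law under $\mathbb P_t$ of $X_t|_{D_i}$, given the paths of all variables outside $D_i$. The variables are independent under $\mathbb P$. So for fixed outside paths, $\xi^i$ solves (3) on $S^{D_i}$, with evidence $h_t(\,\cdot\,,X_t|_{V\setminus D_i})$. Let $v^i_t$ be the variance of this evidence under $\xi^i_t$, and put

$$
A_i=\int_0^T\mathbb E_tv^i_t\,dt .
$$

Color $V$ with at most $D^3$ colors so that vertices of the same color are at distance at least four. Within a color class $I$, no clique meets two of the sets $D_i$. Condition on the paths outside $\bigcup_{i\in I}D_i$. The blocks $D_i$ are then independent under $\mathbb P_t$, with time-$t$ laws $\xi^i_t$, and $h_t$ is a sum of functions of single blocks. The law of total variance gives $v_t\ge\sum_{i\in I}\mathbb E_tv^i_t$. Hence

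$$
\sum_iA_i\le2D^3A. \tag{15}
$$

*Step 2: local patterns remain probable.* Choose $c_0\in(0,1]$ such that, for $0\le u\le1$, the entries of $e^{u\ell}$ are at least $c_0u$ and those of $\mu e^{u\ell}$ are at least $c_0$. Put

$$
\sigma=\frac1{8(A+1)},\qquad\delta=(c_0\sigma)^D .
$$

Call $i$ *good* if $A_i\le\delta^2/16$. By (15), at most $32D^3A/\delta^2$ variables are not good.

Fix a good $i$ and a time $t$, and let $t'=(t-\sigma)_+$. Free evolution of $\xi^i_{t'}$ until time $t$ gives every pattern probability at least $\delta$. Define

$$
Y_u=\min\Big\{1,\ \delta^{-1}\int_{t'}^u\sqrt{v^i_s}\,ds\Big\}.
$$

Lemma 1, applied to $\xi^i$, gives $\min\xi^i_t\ge\delta(1-Y_t)$. Differentiating (4) and using $0\le Y_u\le1$, we have almost everywhere

$$
\frac d{du}\mathbb E_uY_u=\mathbb E_u\dot Y_u+\operatorname{Cov}_{\mathbb P_u}\big(Y_u,h_u(X_u)\big)\le\delta^{-1}\mathbb E_u\sqrt{v^i_u}+\tfrac12\sqrt{v_u}.
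$$

Integration and Cauchy-Schwarz give

$$
\mathbb E_tY_t\le\delta^{-1}\sqrt{\sigma A_i}+\tfrac12\sqrt{2\sigma A}\le\tfrac12 .
$$

Thus $\mathbb E_t\min\xi^i_t\ge\delta/2$.

*Step 3: the evidence is weak at good variables.* Let $o_i(t)$ be the largest change in $h_t$ caused by changing variable $i$ alone. Such a change depends only on the variables in $D_i$. Therefore $v^i_t\ge\frac12o_i(t)^2\min\xi^i_t$ for all outside paths. For good $i$, it follows that $\int_0^To_i^2\,dt\le4A_i/\delta$. By (15),

$$
\Theta:=\int_0^T\sum_{i\text{ good}}o_i(t)\,dt\le\sqrt{8nTD^3A/\delta}.
$$

Let $h'_t$ be $h_t$ with every good variable frozen at a fixed letter. The time integrals of $h$ and $h'$ along any path differ by at most $\Theta$. So $\mathbb P_T$ has density at most $e^{2\Theta}$ with respect to the measure (4) built from $h'$.

Under that measure, the good variables at time $T$ are independent with law $\mu e^{T\ell}$. Under $\mathbb P_T$ they are independent with law $\nu$. Hence

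$$
\#\{i\text{ good}\}\cdot D_{KL}(\nu\,\|\,\mu e^{T\ell})\le2\Theta .
$$

If at least half the variables are good, this gives $n\le CD^3A/\delta$. Otherwise $n\le64D^3A/\delta^2$. Substituting for $\delta$, both cases give $n\le(C'(A+1))^{3D}$, with $C'$ depending only on $\ell,\mu,\nu,T$. ∎

### B. Logarithmic Linkage

A block of order $\log n$ variables identifies, with polynomially small error, which of two hypotheses generated it. Each block can therefore copy its hypothesis from the preceding one.

*Proof of the limit.* The belief $\nu^{\otimes\mathbb Z}$ has age $a(\nu)$, as one sees by taking products in one direction and marginals in the other. Theorem 2 with $k=1$ gives $\liminf J(n,D_n)\ge\pi^2/(2\tau_*)$.

For the reverse bound, fix $0<\tau<\tau_*$ and use no evidence before $t_0=T-\tau$. Constants below may depend on $\tau$. On $[t_0,T]$, the laws $r^0_t=\mu e^{t\ell}$ and $r^1_t=\nu e^{(t-T)\ell}$ are positive and distinct. By Hölder's inequality and compactness,

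$$
\zeta=\max_{t\in[t_0,T]}\ \max_{z\in\{0,1\}}\ \sum_{s\in S}r^z_t(s)^{3/4}\,r^{1-z}_t(s)^{1/4}<1 .
$$

Let $b=\lceil4\log n/\log(1/\zeta)\rceil$. For large $n$, divide $V$ into $m\le n/b$ blocks with sizes in $[b,2b)$. Write $x_j$ for the configuration on block $j$, and $Q^z_j$ for the product of $r^z_t$ over that block. With $\vartheta_t$ as in (5), put

$$
w_0=\cos^2\vartheta_t,\qquad w_1=\sin^2\vartheta_t,\qquad\phi^z_j=\frac{w_zQ^z_j}{w_0Q^0_j+w_1Q^1_j}.
$$

Define a joint law of $x$ and labels $z\in\{0,1\}^m$ by

$$
\Pi_t(x,z)=w_{z_1}\prod_{j\le m}Q^{z_j}_j(x_j)\prod_{j<m}\phi^{z_{j+1}}_j(x_j).
$$

By induction on $j$, each label $z_j$ has law $(w_0,w_1)$. The marginal of $x$ is

$$
p_t(x)=(w_0Q^0_1+w_1Q^1_1)(x_1)\prod_{j<m}\ \sum_{z\in\{0,1\}}\phi^z_j(x_j)\,Q^z_{j+1}(x_{j+1}).
$$

This is a smooth positive path from $(r^0_{t_0})^{\otimes n}$ to $\nu^{\otimes n}$.

Write $\mathcal DF=\dot F-FL$. The evidence $h=\mathcal Dp/p$ is a sum of terms that each involve at most three consecutive blocks. It therefore has linkage $10b$, and $10b\le D_n$ for large $n$.

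The operator $\mathcal D$ obeys the product rule across distinct blocks, and $\mathcal DQ^z_j=0$. Hence, for $t_0<t<T$, the evidence $h_t$ is the conditional expectation given $x$ of

$$
\frac{\mathcal D\Pi}\Pi=\frac{\dot w_{z_1}}{w_{z_1}}+\sum_{j<m}\varepsilon_j,\qquad\varepsilon_j=\frac{\mathcal D(Q^{z_j}_j\phi^{z_{j+1}}_j)}{Q^{z_j}_j\phi^{z_{j+1}}_j}(x_j).
$$

The first term has second moment $\pi^2/\tau^2$.

To bound the others, drop the index $j$, and put $\underline w=\min\{w_0,w_1\}$ and $\underline\phi=\min\{\phi^0,\phi^1\}$. The function $F=Q^z\phi^{z'}$ changes by a bounded factor when one variable changes. Also $|\partial_t\log F|\le Cb/\sqrt{\underline w}$. Thus $|\mathcal DF|\le\Gamma F$, where $\Gamma=C'b/\sqrt{\underline w}$.

Since $\phi^0+\phi^1=1$, we have $\mathcal D(Q^z\phi^0)=-\mathcal D(Q^z\phi^1)$. Both are therefore at most $\Gamma Q^z\underline\phi$ in absolute value. Summing over block configurations $y$,

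$$
\mathbb E\varepsilon_j^2\le\Gamma^2\sum_{z,z',y}w_zQ^z\frac{\underline\phi^2}{\phi^{z'}}\le2\Gamma^2\sum_y\min\{w_0Q^0,w_1Q^1\}\le2\Gamma^2\,\underline w^{3/4}\zeta^b .
$$

The last step uses $\min\{u,u'\}\le u^{3/4}u'^{1/4}$, with the exponent $3/4$ on the term of smaller weight.

The bound is a constant times $b^2\zeta^b\underline w^{-1/4}$, and $\underline w^{-1/4}$ is integrable in time. Jensen's and Minkowski's inequalities give

$$
\sqrt{2A_\chi}\le\frac\pi{\sqrt\tau}+C''mb\,\zeta^{b/2}\le\frac\pi{\sqrt\tau}+\frac{C''}n .
$$

Let $n\to\infty$ and then $\tau\uparrow\tau_*$. ∎

### C. Example

Take $n$ variables with values $\pm1$, each flipping at rate $1/2$, and a uniform prior. The target gives each variable the value $+1$ independently with probability $0.8$. The mean $m$ of a variable decays as $e^{-t}$, so $a(\nu)=\log(5/3)$. Assume $T\ge a(\nu)$.

With $D=1$ the belief remains a product and the actions add, as in the fusion model of [3]. Each variable costs

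$$
\frac12\int_0^T\frac{(\dot m+m)^2}{1-m^2}\,dt\ge\int_0^T\frac{2m\dot m}{1-m^2}\,dt=-\log0.64>0.44,
$$

however large $T$ is. With unrestricted evidence, (6) bounds the cost of all $n$ variables together by $\pi^2/(2\log(5/3))\approx9.66$. Theorem 4 shows that this is the exact limit.

## VII. Conclusions and Future Directions

For the local Markov predictors studied here, the number of beliefs being changed gives an agent no protection against unrestricted evidence. In the translation-invariant limit, the cost is set by how long the agent's own model could have sustained the target, and optimal persuasion toward an ergodic target of positive age shifts weight to one complete rival hypothesis. For independent variables, refusing evidence that links many of them makes the cost diverge.

The Markov form of the predictor matters. Suppose $L$ preserves the uniform law, and add to the predictor the leaky integrator of [3], which contributes $-\gamma(\log p-p(\log p))p$ to (3), with $\gamma>0$. The Shannon entropy $H$ then satisfies

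$$
-\dot H\le-\gamma\operatorname{Var}_p(\log p)+\operatorname{Cov}_p(h,\log p)\le\frac{v}{4\gamma}.
$$

Hence $A_\chi\ge2\gamma\,(H(p_0)-H(p_T))$. Any fixed leak restores a cost of order $n$ in the example of Section VI C.

Several questions remain. Theorem 4 does not determine the cost when $D$ is a fixed multiple of $\log n$, and it does not cover interacting predictors or linkage graphs that change in time. We have not treated continuous variables, including the Kalman-Bucy filter. Finally, the action measures how far evidence moves a belief, and our controls can be very large on states the agent considers improbable. An agent who also tests how probable the evidence is poses a different control problem.

## Appendix: Review of Interacting Particle Systems

For translation-invariant finite-range rates on a finite alphabet, the following facts are standard [15, Chapter I].

**(F1)** The map $(\rho,t)\mapsto\rho P_t$ is jointly continuous for weak convergence and commutes with translations.

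**(F2)** If $\rho^N\to\rho$, then $\rho^NP^N_t\to\rho P_t$.

**(F3)** For local $f$ and fixed $t$, $\sup_x|\operatorname{Cov}_{\delta_xP_t}(f,f\circ\theta_i)|\to0$ as $|i|\to\infty$.

All three follow from the graphical construction. The state of a finite set at time $t$ is determined by the initial values and Poisson clocks in an almost surely finite region, and this region does not depend on the initial configuration.

We also use the ergodic theorem and the ergodic decomposition [16, Chapter 14].

**(F4)** If $q$ is homogeneous, then $R(x)$ exists and is ergodic for $q$-almost every $x$, and $q=\int R(x)\,q(dx)$. Each ergodic belief $\nu$ is carried by $\{R=\nu\}$.
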